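\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Var}{Var}

\title{\bf\Large Sharp Limits of Differentially Private Rank Inference from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private inference on the rank of an item is currently obtained by post-processing a private estimate of all scores. We determine how far this approach can be improved in the Bradley--Terry model with $n$ items, comparison probability $p$ and edge privacy budget $\eps$. For testing whether a given item is among the top $K$, we find the exact asymptotic minimax power: privacy adds a single Laplace variable, of order $1/(np\eps)$, to the sharp non-private separation. Privacy is therefore free to first order exactly when $np\eps^2\gg1/\log n$, whereas existing theory assumes $np\eps^2\gg(\log n)^3$. We also obtain the sharp separation for a growing family of $m=o(n)$ items. For rank confidence sets, one private release attains the optimal resolution $\sqrt{\log n/(np)}+\log(2m)/(np\eps)$ for every prespecified family of $m$ items. In contrast, every test based on the objective-perturbed estimator, and every private test based on simultaneous pairwise intervals, pays $\log n/(np\eps)$ even for one item.
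\end{abstract}

\section{Introduction}

Leaderboards built from pairwise comparisons are often consulted about a few entries. A developer asks where one language model stands, or an editor asks whether a candidate can be dropped from a shortlist of length $K$. When the individual judgments are confidential, the answer must be both statistically valid and differentially private.

\citet{xg} provide such answers under the Bradley--Terry (BT) model. They release an objective-perturbed score vector, form simultaneous intervals for score differences, and count the items that are significantly better than the target. The resulting rank sets and top-$K$ tests use no further privacy budget. They are proved valid when $np\gg(\log n)^5$ and $np\eps^2\gg(\log n)^3$, and their power is studied by simulation. This leaves open how much budget rank inference needs, and whether anything is lost by deriving it from a score release. We answer both questions. A rank depends on how many items are better than the target, and under privacy it is much cheaper to count these items than to name them.

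\subsection{Related works}

Without privacy, \citet{gsz}, \citet{mrsw} and \citet{flwy} construct rank confidence sets from simultaneous intervals for scores or their differences. \citet{flwy} give a sufficient separation rate for the top-$K$ test, and \citet{lfl} prove rate lower bounds for multiple testing of ranking properties. For mean vectors, \citet{kr} obtain minimax rates for testing whether a coordinate is the best, and \citet{cv} for testing the number of nonzero coordinates. \citet{cgz} find the sharp threshold for recovering the whole top-$K$ set. Our non-private term has the same form as theirs, but its lower bound does not follow from theirs, since a test need not recover the set.

Under edge privacy, \citet{ccw} show that recovering the top-$K$ set requires a gap of order $\sqrt{\log n/(np)}+\log n/(np\eps)$, and \citet{cwz} determine the Euclidean estimation rate. For a single binomial parameter, \citet{as} derive the most powerful private test. The power curve in our first theorem corresponds to the Laplace trade-off function of \citet{drs}. We know of no earlier optimality result for private inference on a rank.

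Several of our ingredients are known. It is a standard fact that a maximum can be released more accurately than its location, and the obstruction for the location is the packing argument of \citet{ht}. Our rank sets use unlabeled counts, as in the release of degree distributions \citep{hlmj} and anonymized histograms \citep{suresh}. We reuse the data after a private pilot step, following the principle of \citet{dfhprr}. Lemma~\ref{lem:priv} is a form of the score attack of \citet{cwz}, and Lemma~\ref{lem:count} adapts the truncated second moment method \citep{is} to two mixtures.

\subsection{Main contributions}

Let $g\asymp np$ be the Fisher information of an item at the top-$K$ boundary. We make three contributions.

First, we solve the top-$K$ testing problem with sharp constants. For one item, the best worst-case power at score gap
$$
(1\pm o(1))\,\frac{\sqrt{2\log K}+\sqrt{2\log n}}{\sqrt g}+\frac{x}{\eps g}
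$$
equals the power for detecting a shift $x$ in one standard Laplace observation. This holds whenever $np\gg\log n$ and $np\eps\to\infty$. For $m\to\infty$ items with $m=o(n)$, we obtain a sharp threshold in which the last term is replaced by an explicit function of $\log m$.

Second, we construct one release that yields finite-sample rank confidence sets for any prespecified family, and we prove that their resolution has the optimal order. We also show that the most powerful tests for different $K$ cannot all come from one private rank bound.

Third, we prove that the existing approach cannot reach these limits. No post-processing of the objective-perturbed estimator removes the factor $\log n$ from the privacy term. Changing the privacy mechanism does not remove it either, as long as ranks are inferred through simultaneous pairwise intervals.

\medskip
\noindent\textit{Organization}. Section~\ref{sec:pre} sets out the model and the optimality criteria. Section~\ref{sec:method} describes the procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The appendices contain all proofs.

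\noindent\textit{Notation.} The $K$th largest entry of a vector $u$ is $u_{(K)}$, and $\one_S$ is the indicator vector of a set $S$. Variables denoted by $w$ are independent standard Laplace variables, drawn afresh in each display, with distribution function $L$. Limits are as $n\to\infty$, and $a_n\gg b_n$ means $a_n/b_n\to\infty$.

\section{Preliminaries}\label{sec:pre}

\subsection{Ranking from pairwise comparisons}

We use the model of \citet{xg}. Independently for each pair $\{j,k\}\subseteq[n]$, a comparison takes place with probability $p$, as recorded by the indicator $A_{jk}=A_{kj}$. If it does, $k$ wins with probability $F(\theta_k-\theta_j)$, where $F(t)=1/(1+e^{-t})$. We write $Y_{kj}=1-Y_{jk}$ for the indicator of this win. The record of a pair thus has three possible values. The win count of item $k$ is $W_k=\sum_{j\ne k}A_{kj}Y_{kj}$.

\begin{assumption}\label{a:score}
The scores lie in $\Theta=\{\theta:\sum_k\theta_k=0,\ \|\theta\|_\infty\le\kappa\}$ for a fixed $\kappa>0$. Both $p$ and $\kappa$ are known.
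\end{assumption}

This assumption is in force throughout. A common shift changes neither the law of the data nor the ranks, so we identify each score vector with its centered version. The rank of $i$ is $r(i)=1+\#\{k:\theta_k>\theta_i\}$, and ties are allowed. Hence $r(i)\le K$ if and only if $\theta_i\ge\theta_{(K)}$. Define
$$
g=g(\theta)=p\sum_{j=1}^nF'(\theta_{(K)}-\theta_j),\qquad\text{so that}\quad npF'(2\kappa)\le g\le np/4.
$$

\subsection{Edge differential privacy}

\begin{definition}
A procedure $\mathcal M$ is $(\eps,\delta)$-edge differentially private (DP) if $\PP\{\mathcal M(D)\in B\}\le e^\eps\PP\{\mathcal M(D')\in B\}+\delta$ for all events $B$ and all datasets $D,D'$ that differ in the record of one pair.
\end{definition}

We take $0<\eps\le1$. Our procedures have $\delta=0$. In the lower bounds, \emph{private} means $(\eps,\delta)$-edge DP with $\delta\le\eps/n$. We use two standard facts \citep{dr}. Adding independent noise $sw/\eps$ to each coordinate of a statistic with $\ell_1$ sensitivity $s$ is $(\eps,0)$-DP, and budgets add under adaptive composition.

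\subsection{Power and resolution}

Fix $\alpha\in(0,1)$ and a prespecified set $\cI$ of $m$ target items. For each $i\in\cI$, we test $r(i)\le K$ against $r(i)>K$. A test has \emph{level $\alpha$} if
$$
\limsup_n\ \sup_{\theta\in\Theta}\PP_\theta\{\text{some }i\in\cI\text{ with }r(i)\le K\text{ is rejected}\}\le\alpha .
$$
Its worst-case power at a separation $\Delta$, which may depend on $\theta$ through $g$, is
$$
\Pow(\Delta)=\inf\big\{\PP_\theta(i\text{ is rejected}):\ \theta\in\Theta,\ i\in\cI,\ \theta_{(K)}-\theta_i\ge\Delta\big\}.
$$
Rank confidence sets $\{\underline R(i),\dots,\overline R(i)\}$ have \emph{resolution $\Delta$} if, for every $\theta\in\Theta$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:res}
1+\#\{k:\theta_k\ge\theta_i+\Delta\}\le\underline R(i)\le r(i)\le\overline R(i)\le\#\{k:\theta_k>\theta_i-\Delta\}
\end{equation}
for all $i\in\cI$. Such sets cover the ranks, and only items within $\Delta$ of the target contribute to their length. If there is no such item, the rank is determined exactly.

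\section{Private membership tests and rank confidence sets}\label{sec:method}

\subsection{Private pilot estimation}

The tests spend a vanishing fraction of the budget on a rough fit. Let $\rho=\{\min(\eps,(np)^{-1/2})/(np)\}^{1/2}$. If $np\eps\to\infty$, then
\begin{equation}\label{eq:rho}
np\rho\to\infty,\qquad \rho=o(\eps),\qquad\rho=o\{(np)^{-1/2}\}.
\end{equation}
Release
\begin{equation}\label{eq:pilot}
\widehat W_k=W_k+4w_k/\rho\quad(k\in[n]),\qquad \widehat V=W_{(K)}+2w_0/\rho .
\end{equation}
Let $\widehat\theta$ minimize the convex function $p\sum_{j<k}\log(e^{\vartheta_j}+e^{\vartheta_k})-\widehat W^\top\vartheta$ over $\vartheta\in\Theta$. Let $\widehat t$ minimize $|p\sum_jF(t-\widehat\theta_j)-\widehat V|$ over $|t|\le\kappa$. Put $\widehat b_j=F(\widehat t-\widehat\theta_j)$ and $\widehat g=p\sum_jF'(\widehat t-\widehat\theta_j)$. The tests are based on
$$
X_k=\sum_{j\notin\cI\cup\{k\}}A_{kj}(Y_{kj}-\widehat b_j),\qquad k\in[n].
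$$
This statistic compares the wins of $k$ with those expected of an item at the top-$K$ boundary. Targets are not used as opponents, so each record enters the statistic of at most one target.

\subsection{Private tests of top-$K$ membership}

We add noise after taking the order statistic $X_{(K)}$, so that no maximum of $n$ noise variables arises. Fix a small constant $\eta>0$, and let $n$ be large enough that the budgets below are positive.

\noindent\textbf{(i) One item.} For $\cI=\{i\}$, let $\eps'=\eps-\rho$ and reject when
\begin{equation}\label{eq:test1}
X_{(K)}-X_i+\frac{w}{\eps'}\ \ge\ (1+\eta)\sqrt{2\widehat g\log n}+\frac{L^{-1}(1-\alpha)}{\eps'}.
\end{equation}

\noindent\textbf{(ii) A growing family.} For $m\to\infty$, define
\begin{equation}\label{eq:DI}
\Delta_\cI=\min_{0<s\le\eps}\Big\{\frac{\log m}{gs}+\frac s2\Big\}
=\begin{cases}\sqrt{2\log m/g},&g\eps^2\ge2\log m,\\[2pt]
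\log m/(\eps g)+\eps/2,&g\eps^2<2\log m,\end{cases}
\end{equation}
and let $\widehat\Delta_\cI$ use $\widehat g$ in place of $g$. Set $\eps_0=\eps/\sqrt{\log m}$ and $\eps'=\eps-\rho-\eps_0$. Reject $i\in\cI$ when
\begin{equation}\label{eq:testm}
\Big(X_{(K)}+\frac{w_0}{\eps_0}\Big)-\Big(X_i+\frac{w_i}{\eps'}\Big)\ \ge\ (1+\eta)\big(\sqrt{2\widehat g\log n}+\widehat g\widehat\Delta_\cI\big).
\end{equation}

\subsection{Private confidence sets for ranks}

This is a separate procedure and uses no pilot. For integers $l$, define the smoothed cumulative counts $c_l=\sum_k\min\{1,(\eps W_k-l)_+\}$. Release
\begin{equation}\label{eq:release}
\widetilde W_k=W_k+4w_k/\eps\quad(k\in[n]),\qquad\widetilde c_l=c_l+4w_l'\quad(0\le l<n).
\end{equation}
For all other $l$, the value $c_l$ is $0$ or $n$ regardless of the data, and we set $\widetilde c_l=c_l$. The release does not depend on $\cI$ or $\alpha$.

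Given $\cI$ and $\alpha$, put $\ell=\log(12m/\alpha)$, $J=\lceil260\ell\rceil$ and
$$
e_n=\sqrt{2np\log(6n/\alpha)}+\log(6n/\alpha),\qquad h=2e_n+(4\ell+J)/\eps .
$$
Let $\widetilde\nu(t)$ be the integer nearest to the average of $\widetilde c_l$ over $\lfloor\eps t\rfloor\le l<\lfloor\eps t\rfloor+J$. Averaging and rounding remove the noise from the count, at the price of moving the threshold $t$ by at most $J/\eps$. The rank bounds are
\begin{equation}\label{eq:sets}
\underline R(i)=1+\widetilde\nu(\widetilde W_i+h),\qquad\overline R(i)=\widetilde\nu(\widetilde W_i-h).
\end{equation}

\section{Theoretical results}\label{sec:theory}

We begin with privacy, then give matching bounds for tests and rank sets, and end with the limits of the existing approach.

\begin{proposition}[Privacy guarantee]\label{prop:priv}
Each of the procedures \eqref{eq:test1}, \eqref{eq:testm} and \eqref{eq:release} is $(\eps,0)$-edge DP.
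\end{proposition}

\begin{assumption}\label{a:rate}
We have $1\le K\le n/2$, $m=o(n)$, $np\gg\log n$ and $np\eps\gg\log(2m)$.
\end{assumption}

Define
$$
\Delta_0=\frac{\sqrt{2\log K}+\sqrt{2\log n}}{\sqrt g},\qquad\Pi_\alpha(x)=L\{x+L^{-1}(\alpha)\}.
$$

\begin{theorem}[Minimax power for one item]\label{thm:one}
Let Assumption~\ref{a:rate} hold with $m=1$, and fix $x\ge0$.

\noindent\textup{(i) Lower bound.} For every $a\in(0,1)$, every private test of level $\alpha$ satisfies
$$
\limsup_n\Pow\{a\Delta_0+x/(\eps g)\}\le\Pi_\alpha(x).
$$
For $x=0$, this also holds without the privacy constraint.

\noindent\textup{(ii) Attainment.} The test \eqref{eq:test1} has level $\alpha$ and, for every $a>1+\eta$,
$$
\liminf_n\Pow\{a\Delta_0+x/(\eps g)\}\ge\Pi_\alpha(x).
$$
\end{theorem}

Since $\eta$ is arbitrary, the two parts match. The sampling and privacy costs add, and only the sampling cost carries a logarithm of $n$. If $np\eps^2\log n\to\infty$, then $1/(\eps g)=o(\Delta_0)$ and the non-private threshold is attained with its sharp constant. If $np\eps^2\log n$ stays bounded, the power at every fixed multiple of $\Delta_0$ stays away from one. In particular, when $1/\log n\ll np\eps^2\ll1$, privacy is free for this test although it dominates the minimax error of score estimation \citep{cwz}.

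\begin{theorem}[Sharp threshold for a growing family]\label{thm:many}
Let Assumption~\ref{a:rate} hold with $m\to\infty$.

\noindent\textup{(i) Lower bound.} For every $a\in(0,1)$, every private test of level $\alpha$ satisfies $\limsup_n\Pow\{a(\Delta_0+\Delta_\cI)\}\le\alpha$.

\noindent\textup{(ii) Attainment.} The familywise error of the test \eqref{eq:testm} tends to zero uniformly over $\Theta$, and $\Pow\{a(\Delta_0+\Delta_\cI)\}\to1$ for every $a>1+\eta$.
\end{theorem}

By \eqref{eq:DI}, the budget enters the threshold only when $g\eps^2<2\log m$. The relevant multiplicity for privacy is thus the number of targets.

\begin{remark}[The lower bounds are local]
Take any centered sequence $\theta^\circ$ with $\limsup\|\theta^\circ\|_\infty<\kappa$. The proofs of Theorems~\ref{thm:one}(i) and~\ref{thm:many}(i) use only vectors with $\|\theta-\theta^\circ\|_1=o(n)$. The constants are therefore sharp near every such score profile. The proof of Theorem~\ref{thm:many}(i) uses that tied targets share a rank.
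\end{remark}

\begin{theorem}[Optimal resolution of rank confidence sets]\label{thm:sets}
Let $1\le m\le n$, fix $\alpha<1/2$, and put
$$
\tau_m=\sqrt{\frac{\log n}{np}}+\frac{\log(2m)}{np\eps}.
$$
\textup{(i) Lower bound.} If $np\gg\log n$ and $np\eps\gg\log(2m)$, then any private rank sets with resolution $\Delta$ satisfy $\liminf_n\Delta/\tau_m>0$.

\noindent\textup{(ii) Attainment.} For all $n,p,\eps$, the sets \eqref{eq:sets} have resolution $2h/\{npF'(2\kappa)\}$. This is $O(\tau_m)$ when $np\ge\log n$.
\end{theorem}

For $m=n$, the rate agrees with the top-$K$ recovery rate of \citet{ccw}. For $m=1$, its privacy term is smaller by a factor of order $\log n$. A lower rank bound gives a membership test for every $K$, and one might hope that all these tests attain the power in Theorem~\ref{thm:one}. They cannot.

\begin{proposition}[Rank bounds cost strictly more than tests]\label{prop:dual}
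Let $np\eps\to\infty$, $np\eps^2\log n\to0$ and $x>0$. Let $R$ be a private integer with $\sup_\Theta\PP_\theta\{R>r(i)\}\le\alpha+o(1)$. For $K=1,2$, consider the test that rejects when $R>K$, and let $\beta_n$ be the smaller of their values of $\Pow\{x/(\eps g)\}$. Then
$$
\limsup_n\beta_n\le\Pi_\alpha(x)-\frac{\Pi_\alpha(x)-\alpha}{1+e^x}.
$$
\end{proposition}

In this regime $\Delta_0=o\{1/(\eps g)\}$, so for each $K$ separately the test \eqref{eq:test1} attains $\Pi_\alpha(x)$.

We now turn to the existing approach. The negative log-likelihood equals $\sum_{j<k}A_{jk}\log(e^{\theta_j}+e^{\theta_k})-W^\top\theta$. Hence, for any ridge parameter, the estimator of \citet{xg} is a function of $(A,W+\lambda w)$, where $\lambda>8/\eps$ and $w$ has $n$ coordinates. The noisy counts of \citet{ccw} have the same form with $\lambda=2/\eps$.

\begin{theorem}[Limits of post-processing and of pairwise intervals]\label{thm:barrier}
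Let $\cI=\{i\}$, $K\le n/2$ and $\Delta=\min\{\kappa,\,2\log n/(np\eps)\}$. Then $\limsup_n\Pow(\Delta)\le\alpha$ for every test in either of the following classes.

\noindent\textup{(i) Post-processing.} The test has level $\alpha$ and is a possibly randomized function of $(A,W+\lambda w)$ with $\lambda\ge2/\eps$.

\noindent\textup{(ii) Pairwise certification.} The test rejects when $|\widehat U|\ge K$, where $\widehat U$ is a private set of items with $\sup_\Theta\PP_\theta(\widehat U\not\subseteq\{k:\theta_k>\theta_i\})\le\alpha+o(1)$.
\end{theorem}

Class (ii) contains every test built from private simultaneous lower bounds on the differences $\theta_k-\theta_i$, with $\widehat U$ the set of items whose bound is positive. When $np\gg\log n$, both classes need $np\eps^2\gtrsim\log n$ to reach the non-private rate, against $np\eps^2\gtrsim1/\log n$ for the optimal test. For $\log n/(np)\le\eps\le(np\log n)^{-1/2}$, their separation exceeds the optimum by a factor of order at least $\log n$. If $np\gg\log n$ and $1\ll np\eps\ll\log n$, their worst-case power is trivial at the constant gap $\kappa$, while the power of \eqref{eq:test1} tends to one at a vanishing gap.

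\section{Discussion}\label{sec:disc}

The privacy cost of rank inference is governed by the number of ranks requested. A score release alone does not achieve this cost. Supplementing it with the unlabeled counts in \eqref{eq:release} does, up to a constant, and all later inference remains post-processing.

Three limitations should be noted. First, the sharp constants cover $m=1$ and $m\to\infty$ with $m=o(n)$. For other family sizes and for rank sets we obtain only the optimal order, and the numerical constants in \eqref{eq:sets} are not tuned for practice. Second, our criteria are worst-case, and favorable score configurations can be easier. Third, Theorem~\ref{thm:barrier} concerns power. It does not conflict with the coverage theorem of \citet{xg}.

\appendix
\section{Proofs for the procedures}

\subsection{Proof of Proposition~\ref{prop:priv}}

Changing one record changes at most two win counts, each by at most one. Thus $W$ has $\ell_1$ sensitivity $2$, $W_{(K)}$ has sensitivity $1$, and \eqref{eq:pilot} is $(\rho,0)$-DP. Fix its output. Each summand of $X_k$ lies in $[-\widehat b_j,1-\widehat b_j]$, so one record changes each $X_k$, and hence $X_{(K)}$, by at most one. The vector $(X_i)_{i\in\cI}$ has $\ell_1$ sensitivity $1$. Therefore \eqref{eq:testm} uses the total budget $\rho+\eps_0+\eps'=\eps$.

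For \eqref{eq:test1}, a record not involving $i$ leaves $X_i$ fixed. A record involving $i$ changes only $X_i$, and $X_{(K)}$ then moves in the same direction by no larger an amount. So $X_{(K)}-X_i$ has sensitivity $1$, and the total budget is $\rho+\eps'=\eps$.

For \eqref{eq:release}, the terms $\min\{1,(\eps W_k-l)_+\}$, $l\ge0$, are nondecreasing in $W_k$ and sum to $\eps W_k$. So $(c_l)$ has $\ell_1$ sensitivity at most $2\eps$, and each half of the release uses $\eps/2$. \qed

\subsection{Proofs of Theorems~\ref{thm:one}(ii) and~\ref{thm:many}(ii)}

It suffices to argue along an arbitrary sequence of vectors $\theta\in\Theta$ and targets $i$. Write $t^*=\theta_{(K)}$, $b_j=F(t^*-\theta_j)$ and $\sigma=\sqrt{np\log n}$. Let $X_k^*$ be $X_k$ with $b$ in place of $\widehat b$.

\begin{lemma}[Effect of the pilot]\label{lem:pilot}
Under Assumption~\ref{a:rate}, $\widehat g/g\to1$ in probability, and there is a random scalar $\chi$ with $\max_k|X_k-X_k^*-\chi|=o_p(\sigma)$.
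\end{lemma}

\begin{proof}
The pilot objective is $npF'(2\kappa)$-strongly convex on $\Theta$, and its gradient at $\theta$ is $\EE W-\widehat W$. Hence $\|\widehat\theta-\theta\|_2\le\|\widehat W-\EE W\|_2/\{npF'(2\kappa)\}$. Since $\EE\|\widehat W-\EE W\|_2^2\le n(np+32/\rho^2)$, \eqref{eq:rho} gives $\|\widehat\theta-\theta\|_2^2=o_p(n)$.

We have $\EE W_k=p\sum_{j=1}^nF(\theta_k-\theta_j)-p/2$, so the expected counts are ordered as the scores are. Bernstein's inequality gives $\max_k|W_k-\EE W_k|=O_p(\sigma)=o_p(np)$. Therefore $\widehat V=p\sum_jF(t^*-\widehat\theta_j)+o_p(np)$. The map $t\mapsto p\sum_jF(t-\widehat\theta_j)$ has slope at least $npF'(2\kappa)$ on $[-\kappa,\kappa]$, so $\widehat t-t^*=o_p(1)$. It follows that $\widehat g/g\to1$ and that $u=\widehat b-b$ satisfies $\|u\|_2^2=o_p(n)$.

Let $\chi=-p\sum_{j\notin\cI}u_j$ and $\xi_k=\sum_{j\notin\cI\cup\{k\}}(A_{kj}-p)u_j$. Then $|X_k-X_k^*-\chi|\le|\xi_k|+1$. Condition on the output of \eqref{eq:pilot}, which fixes $u$. Its density changes by a factor of at most $e^\rho$ when one record changes. By Bayes' rule, the conditional probability $p'$ that $A_{kj}=1$, given also any set of other records, lies in $[pe^{-\rho},pe^\rho]$. For $|s|\le1$, the corresponding conditional mean of $e^{su_j(A_{kj}-p)}$ is at most
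$$
\exp\{p'(e^{su_j}-1)-psu_j\}\le\exp(2p\rho|s|+3ps^2u_j^2).
$$
Iterating over $j$ gives $\EE(e^{s\xi_k}\mid\text{pilot})\le\exp(2np\rho|s|+3ps^2\|u\|_2^2)$. Take $s=\pm M\sqrt{\log n/(np)}$ with $M$ fixed. The exponent is $o_p(\log n)$ by \eqref{eq:rho}. Markov's inequality and a union bound give $\PP(\max_k|\xi_k|>3\sigma/M)\to0$, and $M$ is arbitrary.
\end{proof}

The shift $\chi$ cancels in both tests, so it remains to study $X^*$. For nonnegative sequences $s,v\to0$, uniformly in $k$,
\begin{align}
\log\EE e^{sX_k^*}&\le-(1+o(1))gvs+(1+o(1))gs^2/2&&\text{if }\theta_k\le t^*-v,\label{eq:mgf1}\\
\log\EE e^{-sX_k^*}&\le(1+o(1))gs^2/2&&\text{if }\theta_k\ge t^*.\label{eq:mgf2}
\end{align}
Indeed, with $b$ and the other scores fixed, $X_k^*$ is stochastically increasing in $\theta_k$. For \eqref{eq:mgf1} we may thus take $\theta_k=t^*-v$. With $f_j=F'(t^*-\theta_j)$, the bounded variable $Y_{kj}-b_j$ then has mean $-vf_j(1+O(v))$ and second moment $f_j(1+O(v))$. Expand the right side of $\log\EE e^{sX_k^*}\le p\sum_j(\EE e^{s(Y_{kj}-b_j)}-1)$ to second order, and use $p\sum_{j\notin\cI\cup\{k\}}f_j\sim g$, which holds as $m=o(n)$. The proof of \eqref{eq:mgf2} is the same with $v=0$.

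At most $K-1$ scores exceed $t^*$, so $X^*_{(K)}\le\max\{X_k^*:\theta_k\le t^*\}$. Also, $X^*_{(K)}$ is at least the minimum of $X^*_k$ over any $K$ items with $\theta_k\ge t^*$. Chernoff and union bounds give
\begin{equation}\label{eq:order}
-\sqrt{2g\log K}-o_p(\sigma)\le X^*_{(K)}\le\sqrt{2g\log n}+o_p(\sigma).
\end{equation}
Here we used $s=\sqrt{2\log n/g}$ for the upper bound, and $s=\sqrt{2(\log K+c\log n)/g}$ with arbitrarily small $c>0$ for the lower bound. Taking $s=g^{-1/2}$ instead gives
\begin{equation}\label{eq:target}
\begin{aligned}
X_i^*&\ge-o_p(\sigma)&&\text{if }\theta_i\ge t^*,\\
X_i^*&\le-(1+o(1))gv+o_p(\sigma)&&\text{if }\theta_i\le t^*-v.
\end{aligned}
\end{equation}

\noindent\textbf{One item.} Let $T=X_{(K)}-X_i-(1+\eta)\sqrt{2\widehat g\log n}$, which is independent of the noise $w$ in \eqref{eq:test1}. If $r(i)\le K$, then Lemma~\ref{lem:pilot}, \eqref{eq:order} and \eqref{eq:target} give $\PP(T\le0)\to1$. The rejection probability is therefore at most $\alpha+o(1)$. Under the alternative, apply \eqref{eq:target} with $v=a\Delta_0+x/(\eps g)\to0$. Since $a>1+\eta$, we get $T\ge(x-o(1))/\eps$ with probability tending to one. As $\eps'\sim\eps$, the power is at least $\PP\{w\ge L^{-1}(1-\alpha)-x\}-o(1)=\Pi_\alpha(x)-o(1)$.

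\noindent\textbf{A growing family.} Let $H=\sqrt{2g\log n}+g\Delta_\cI$. The right side of \eqref{eq:testm} is $(1+\eta+o_p(1))H$. Since $H\ge\log m/\eps$, both $w_0/\eps_0$ and any single $w_i/\eps'$ are $o_p(H)$. The minimizer in \eqref{eq:DI} is
$$
s_*=\min\{\eps,\sqrt{2\log m/g}\}\to0.
$$
Fix $\zeta>1$ with $\zeta^2<1+\eta$, and let $s=s_*/\zeta$. Then $\EE e^{-sw_i/\eps'}$ is bounded. For each target with $\theta_i\ge t^*$, \eqref{eq:mgf2} gives, for large $n$,
$$
\PP(X_i^*+w_i/\eps'\le-\zeta^2g\Delta_\cI)\le C\exp\{gs_*^2/2-\zeta(\log m+gs_*^2/2)\}\le Cm^{-\zeta}.
$$
By a union bound and \eqref{eq:order}, the left side of \eqref{eq:testm} is at most $(\zeta^2+o_p(1))H$ for all these targets at once. So the familywise error tends to zero. Under the alternative, use \eqref{eq:order} and \eqref{eq:target} with $v=a(\Delta_0+\Delta_\cI)\to0$. The left side of \eqref{eq:testm} is then at least $(a-o_p(1))H$, and the power tends to one. \qed

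\subsection{Proof of Theorem~\ref{thm:sets}(ii)}

Let $\nu(t)=\#\{k:W_k>t\}$, so that $\nu\{(l+1)/\eps\}\le c_l\le\nu(l/\eps)$. Suppose the average noise in the window of $\widetilde\nu(t)$ is less than $1/2$ in absolute value. Since $\nu$ is integer-valued and nonincreasing,
$$
\nu(t+J/\eps)\le\widetilde\nu(t)\le\nu(t-J/\eps).
$$
Because $\EE e^{4w/64}=256/255$, the supposition fails with probability at most $2(256e^{-1/128}/255)^J\le2e^{-J/260}\le2e^{-\ell}$. This bound applies to the $2m$ windows in \eqref{eq:sets}, as they are independent of the noise in $\widetilde c$.

Next, $|\widetilde W_i-W_i|\le4\ell/\eps$ for all $i\in\cI$, except with probability at most $me^{-\ell}$. By Bernstein's inequality, $\max_k|W_k-\EE W_k|<e_n$ except with probability at most $\alpha/3$. The total failure probability is at most $5me^{-\ell}+\alpha/3<\alpha$. Outside these events, for $y=\pm h$ and $i\in\cI$,
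$$
\#\{k:\EE W_k-\EE W_i\ge y+h\}\le\widetilde\nu(\widetilde W_i+y)\le\#\{k:\EE W_k-\EE W_i>y-h\}.
$$
Finally, $\EE W_k-\EE W_i$ has the sign of $\theta_k-\theta_i$ and absolute value at least $npF'(2\kappa)|\theta_k-\theta_i|$. The cases $y=h$ and $y=-h$ now give the four inequalities in \eqref{eq:res}. \qed

\section{Proofs of the lower bounds}

\subsection{Technical lemmas}

Write $g_k(\theta)=p\sum_{j\ne k}F'(\theta_k-\theta_j)$.

\begin{lemma}[Moving one score under privacy]\label{lem:priv}
Let $\theta'$ differ from $\theta$ by $d$ in coordinate $k$ only, and let $g_k\le\bar g$ on the segment between them. Put $y=(e^\eps-1)\bar g|d|$. If an output event of a private procedure has probabilities $\beta$ under $\theta$ and $\beta'$ under $\theta'$, then
$$
\beta'\le e^y(\beta+1/n)\qquad\text{and}\qquad\beta'\le\Pi_\beta(y)+e^y/n,
$$
where $\Pi_0=0$ and $\Pi_1=1$.
\end{lemma}

\begin{proof}
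Let $\phi$ be the probability of the event as a function of the scores. Let $\phi_j^1,\phi_j^0,\phi_j^\varnothing$ be its probabilities when the record of $\{k,j\}$ is set to a win for $k$, a loss for $k$, or no comparison. By independence of the records,
$$
\partial_k\phi=p\sum_{j\ne k}F'(\theta_k-\theta_j)(\phi_j^1-\phi_j^0).
$$
By privacy, the largest of the three numbers is at most $e^\eps$ times the smallest plus $\delta$, and the smallest is at most $\phi$. The same holds for the complementary event. Hence $|\phi_j^1-\phi_j^0|\le(e^\eps-1)\{\min(\phi,1-\phi)+1/n\}$. Parametrize the segment linearly by $[0,y]$. Then $\dot\phi\le\min(\phi,1-\phi)+1/n$, while $\Pi_\beta$ solves $\dot\Pi=\min(\Pi,1-\Pi)$ with $\Pi(0)=\beta$. Both claims follow from Gr\"onwall's inequality.
\end{proof}

If such vectors $\theta,\theta'$ are bounded and $d\to0$, their likelihood ratio $\Lambda=d\PP_{\theta'}/d\PP_\theta$ satisfies, for each fixed real $s$,
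\begin{equation}\label{eq:lr}
\log\EE_{\theta'}\Lambda^s=\tfrac12s(s+1)g_k(\theta)d^2+O(np|d|^3).
\end{equation}
Indeed, with $\psi(z)=\log(1+e^z)$ and $z=\theta_k-\theta_j$, the pair $\{k,j\}$ contributes the factor $1-p+p\exp\{\psi(z+(s+1)d)-(s+1)\psi(z+d)+s\psi(z)\}$, and $\psi''=F'$.

\medskip
\noindent\textbf{Least favorable vectors.} Let Assumption~\ref{a:rate} hold. Fix $a\in(0,1)$ and a centered sequence $\theta^\circ$ with $\limsup\|\theta^\circ\|_\infty<\kappa$. Here and in the next subsection, $g$, $\Delta_0$ and $\Delta_\cI$ are evaluated at $\theta^\circ$. Set
$$
t=\theta^\circ_{(K)},\qquad d=a\Delta_0,\qquad N=\lceil n/\log n\rceil,\qquad K'=\min(K,\lfloor N/2\rfloor).
$$
Let $U$ consist of the $K-K'$ best items outside $\cI$ under $\theta^\circ$, and let $\cC$ be any $N$ items outside $U\cup\cI$. Define
$$
\theta_j=\begin{cases}\max(\theta_j^\circ,t)+d,&j\in U,\\ t,&j\in\cC\cup\cI,\\ \min(\theta_j^\circ,t),&\text{otherwise},\end{cases}
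\qquad\theta^S=\theta+d\,\one_S\quad(S\subseteq\cC).
$$
If $|S|=K'-1$, every target has rank $K$. If $|S|=K'$, the $K$th largest score is $t+d$. We also allow one target's score to be lowered by an amount $o(1)$ that does not depend on $S$.

All these vectors are within $o(n)$ of $\theta^\circ$ in $\ell_1$, because at most $m$ items of $U$ have $\theta_j^\circ<t$ and at most $K'$ items outside $U\cup\cI$ have $\theta_j^\circ>t$. After centering, they belong to $\Theta$ for large $n$. At each of them, the boundary information and the value $g_k$ of any item with score $t+o(1)$ are $(1+o(1))g$. Write $\PP_S$ for the law of the data under $\theta^S$, and $\overline\PP_j$ for its average over $|S|=j$.

\begin{lemma}[The number of better items cannot be detected]\label{lem:count}
The total variation distance between $\overline\PP_{K'}$ and $\overline\PP_{K'-1}$ tends to zero.
\end{lemma}

\begin{proof}
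For $|S|=K'-1$ and $k\in\cC\setminus S$, let $\Lambda_{S,k}=d\PP_{S\cup\{k\}}/d\PP_S$. It depends only on the records involving $k$. For a threshold $T$, put $\pi=\PP_{S\cup\{k\}}(\Lambda_{S,k}\le T)$, which by symmetry does not depend on $(S,k)$. Let $Q$ be the average over all pairs $(S,k)$ of the conditional laws $\PP_{S\cup\{k\}}(\,\cdot\mid\Lambda_{S,k}\le T)$. We show that $Q$ is close to both mixtures.

Grouping the pairs by $S$ writes $Q$ as the average of the measures $G_S\,\PP_S$. Grouping them by $S'=S\cup\{k\}$ writes it as the average of the measures $G'_{S'}\,\PP_{S'}$. Here
$$
G_S=\frac{\sum_{k\in\cC\setminus S}\Lambda_{S,k}\one\{\Lambda_{S,k}\le T\}}{\pi(N-K'+1)},\qquad
G'_{S'}=\frac{\sum_{k\in S'}\one\{\Lambda_{S'\setminus\{k\},k}\le T\}}{\pi K'}
$$
have mean one under $\PP_S$ and $\PP_{S'}$, respectively. In either sum, each record enters at most two summands. Hence each nonconstant component of the Hoeffding decomposition is shared by at most two summands, and the variance of the sum is at most twice the sum of the variances \citep[see also][]{mb}. Since $\EE_S[\Lambda_{S,k}^2\one\{\Lambda_{S,k}\le T\}]\le T\pi$,
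$$
\Var G_S\le\frac{4T}{\pi N},\qquad\Var G'_{S'}\le\frac{2(1-\pi)}{\pi K'}.
$$
By the Cauchy--Schwarz inequality, it suffices to make both bounds vanish.

Pass to a subsequence on which $\log K/\log n\to b^2$ with $b\in[0,1]$. Then $K'=n^{b^2+o(1)}$, $N=n^{1-o(1)}$ and $gd^2/2\sim c^2\log n$, where $c=a(1+b)$. By \eqref{eq:lr}, $(\log n)^{-1}\log\EE_{S\cup\{k\}}\Lambda_{S,k}^s\to c^2s(s+1)$ for all real $s$. This limit is finite and differentiable. By the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{dz}, $\log\Lambda_{S,k}/\log n$ therefore satisfies a large deviation principle with speed $\log n$ and rate function $y\mapsto(y-c^2)^2/(4c^2)$.

If $b=0$, take $T=n^a$. Since $a>c^2$, we have $\pi\to1$, and both bounds vanish. If $b>0$, take $T=n^{c^2-2abc}$. Then $\pi=n^{-a^2b^2+o(1)}$, so $\pi K'\to\infty$, and
\[
T/(\pi N)=n^{(c-ab)^2-1+o(1)}=n^{a^2-1+o(1)}\to0.\qedhere
\]
\end{proof}

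\subsection{Proofs of Theorems~\ref{thm:one}(i), \ref{thm:many}(i) and~\ref{thm:sets}(i)}

Evaluating $g$ at $\theta^\circ$ changes the separations by a factor $1+o(1)$. This is absorbed by running the arguments with slightly larger $a$ and $x$, since $\Pi_\alpha$ is continuous.

\noindent\textbf{One item.} The rejection probability under $\overline\PP_{K'-1}$ is at most $\alpha+o(1)$. By Lemma~\ref{lem:count}, the same holds under $\PP_S$ for some $|S|=K'$, where the gap is $a\Delta_0$. This proves the case $x=0$ without using privacy. For $x>0$, pass to a subsequence on which $\eps$ is bounded below or tends to zero. In the first case $x/(\eps g)=o(\Delta_0)$, and the case $x=0$ applies with a larger $a$. In the second, lower the target's score by $x/(\eps g)$. Lemma~\ref{lem:priv}, with $y=x+o(1)$, bounds the rejection probability by $\Pi_\alpha(x)+o(1)$.

\noindent\textbf{A growing family.} With $s_*=\min\{\eps,\sqrt{2\log m/g}\}$ and $u=gs_*^2/2\le\log m$, we have
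$$
\Delta_\cI=\frac{\log m-u}{\eps g}+s_*.
$$
Let $B_i$ be the event that $i$ is the only rejected target. These events are disjoint, so $\overline\PP_{K'-1}(B_i)\le1/m$ for some $i\in\cI$. We lower the score of this item in two steps.

First lower it by $a(\log m-u)/(\eps g)$. This step is nonzero only if $\eps<\sqrt{2\log m/g}=o(1)$. Applying Lemma~\ref{lem:priv} to each $S$ and averaging, the probability of $B_i$ becomes at most $2m^{-1}\exp\{(a+o(1))(\log m-u)\}$.

Then lower it by $as_*$. Fix $c\in(0,1-a)$. By \eqref{eq:lr} with $s=c/2$ and Markov's inequality, the likelihood ratio of this step is at most $\exp(a^2u+c\log m)$ with probability $1-o(1)$ under the new law, uniformly in $S$. So the final probability of $B_i$ is at most $o(1)+2m^{a+c-1+o(1)}=o(1)$.

The other targets still have rank $K$, so the probability of rejecting any of them is at most $\alpha+o(1)$. Hence $i$ is rejected with probability at most $\alpha+o(1)$. By Lemma~\ref{lem:count}, applied with $i$ lowered, the same holds for some $|S|=K'$. There the gap of $i$ is $a(\Delta_0+\Delta_\cI)$.

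\noindent\textbf{Rank sets.} Take $K=1$ and reject $i$ when $\underline R(i)>1$. By \eqref{eq:res}, this test has level $\alpha$ and $\Pow(\Delta)\ge1-\alpha>\alpha$, on $\cI$ and on every subfamily. Suppose that $\Delta/\tau_m\to0$ along a subsequence. We may assume that $m$ is bounded or tends to infinity. In the first case, keep one target and apply Theorem~\ref{thm:one}(i) with $x>0$ so small that $\Pi_\alpha(x)<1-\alpha$. In the second, keep $\lceil\sqrt m\rceil=o(n)$ targets and apply Theorem~\ref{thm:many}(i), noting that \eqref{eq:DI} for this subfamily is at least $\log m/(2\eps g)$. Both cases give a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:dual}}

The hypotheses imply $\eps\to0$. Label the target $i=3$ and consider $\theta^j=d\,\one_{\{1,\dots,j\}}$ for $j=1,2,3$, under which its rank is $2$, $3$ and $1$. For $d\to0$, we have $g\sim np/4$ at these vectors. We can thus choose $d\sim4x/(np\eps)$ with $d\ge x/(\eps g)$. Consecutive vectors differ in one coordinate, so Lemma~\ref{lem:priv} applies with $y=x+o(1)$.

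Under $\theta^1$, power and coverage give $\PP(R=2)\ge\beta_n-\alpha-o(1)$. Under $\theta^2$, therefore, $\PP(R=2)\ge e^{-x}(\beta_n-\alpha)-o(1)$, while $\PP(R>2)\ge\beta_n$. Coverage under $\theta^3$ gives $\PP(R>1)\le\alpha+o(1)$, so under $\theta^2$ we have $\PP(R>1)\le\Pi_\alpha(x)+o(1)$. Hence $\beta_n+e^{-x}(\beta_n-\alpha)\le\Pi_\alpha(x)+o(1)$, which rearranges to the claim. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

Choose a set $U$ of $K-1$ items other than $i$. Let $\theta^0=\Delta\one_U$, and let $\theta^k=\Delta\one_{U\cup\{k\}}$ for each of the $n-K\ge n/2$ items $k\notin U\cup\{i\}$. The null hypothesis holds at $\theta^0$, and the gap is $\Delta$ at each $\theta^k$. With $q=p\Delta/4$, the definition of $\Delta$ and $\eps\le1$ give
\begin{equation}\label{eq:q}
q\eps\le\frac{\log n}{2n},\qquad nq(e^\eps-1)\le0.9\log n .
\end{equation}

\noindent\textbf{Post-processing.} We couple the experiments. Use the same graph $A$ and, for each pair, an independent uniform variable $V_{kj}=1-V_{jk}$. Under any score vector, let $k$ beat $j$ when $V_{kj}<F(\theta_k-\theta_j)$. Let $B_{kj}$ indicate that the pair is compared and that $k$ loses under $\theta^0$ but wins under $\theta^k$. Then $\EE B_{kj}\le q$, indicators of different pairs are independent, and $B_{kl}B_{lk}=0$. Passing from $\theta^0$ to $\theta^k$ adds $v_k=\sum_{j\ne k}B_{kj}(\one_{\{k\}}-\one_{\{j\}})$ to the win counts.

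Let $\varphi_z$ be the likelihood ratio for shifting a Laplace variable of scale $\lambda$ by $z$. It has mean one, and $|\log\varphi_z|\le\eps|z|/2$. Therefore $\Gamma(z,z')=\EE\varphi_z\varphi_{z'}$ satisfies
$$
\Gamma(z,z')\le e^{\eps\min(|z|,|z'|)/2},\qquad\Gamma(-1,-1)\le1+(e^{\eps/2}-1)^2\le1+\eps^2 .
$$
Given $(A,V)$, the chi-square divergence of the law of $W+\lambda w$ under a uniformly chosen $\theta^k$ from its law under $\theta^0$ is
$$
\frac1{(n-K)^2}\sum_{k,l}\prod_{j=1}^n\Gamma(v_{kj},v_{lj})-1 .
$$
For $k=l$, the product is at most $\exp(\eps\sum_jB_{kj})$, whose mean is at most $n^{0.9}$ by \eqref{eq:q}. For $k\ne l$, it is at most
$$
e^{\eps(B_{kl}+B_{lk})/2}\prod_{j\ne k,l}(1+\eps^2B_{kj}B_{lj}),
$$
whose mean is at most $(1+2q\eps)(1+q^2\eps^2)^n=1+o(1)$. So the expected divergence tends to zero, and the two laws of $(A,W+\lambda w)$ are at total variation distance $o(1)$. The average power over the vectors $\theta^k$ is thus at most $\alpha+o(1)$.

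\noindent\textbf{Pairwise certification.} The events $\{\widehat U=U\cup\{k\}\}$ are disjoint, so one of them has probability at most $2/n$ under $\theta^0$. By Lemma~\ref{lem:priv} with $\bar g=np/4$ and by \eqref{eq:q}, its probability under $\theta^k$ is at most $3n^{-0.1}$. Under $\theta^k$, exactly the $K$ items of $U\cup\{k\}$ are better than $i$. Rejection therefore requires either this event or a false certification, and has probability at most $\alpha+o(1)$. \qed

\end{document}
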